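\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sR}{\mathsf R}
\newcommand{\eps}{\varepsilon}
\newcommand{\hV}{\widehat V}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\tpi}{\widetilde\pi}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax Policy Learning with Abstention under Arbitrary Overlap}
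\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned treatment rule can be allowed to defer some decisions, earning a bonus $p$ over a coin flip when it does. For policy classes of VC dimension $d$, the known regret guarantee in this model is of order $d\log(n/d)/(np\kappa^2)$, and it requires all propensities to lie in $[\kappa,1-\kappa]$. We remove the overlap assumption and bound the regret by an explicit functional of the distribution of the propensity score. For every such distribution and every $p\le 1/8$, the bound is minimax optimal up to an absolute constant, including its logarithmic factor and its dependence on the confidence level. Under strict overlap it improves the known rate to $d\log(e+n\kappa p^2/d)/(np\kappa)$. Our learner solves two ordinary welfare maximization problems and needs no knowledge of $d$ or $\kappa$. We also show that the bonus absorbs bias. Nuisance error or hidden confounding that is uniformly below a fixed fraction of $p$ leaves the rate unchanged, and the threshold $p$ is exact. Finally, a pessimistic variant attains fast rates when only the optimal policy is covered by the data.
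\end{abstract}

\section{Introduction}

Treatment rules learned from logged data are most fragile for units that nearly always received the same treatment. Letting the rule defer to an expert is a natural safeguard, and \citet{sawarni} recently gave it a formal model. A policy may output ``$*$'' in place of a treatment, and it then collects the average of the two potential outcomes plus a bonus $p$. Their main theorem concerns a class $\Pi$ of VC dimension $d$ and propensities in $[\kappa,1-\kappa]$. It provides an abstaining policy whose regret against the best member of $\Pi$ is, with probability $1-\delta$, at most of order
\begin{equation}\label{eq:old}
\frac{d\log(n/d)+\log(1/\delta)}{np\kappa^2}.
\end{equation}

This bound describes the logging mechanism only through its most extreme propensity. It is vacuous when propensities approach $0$ or $1$, as they do in a logistic model with Gaussian covariates. It also comes without a lower bound. It therefore does not tell us how much abstention can help when overlap is poor.

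In this work we determine the minimax abstaining regret for every distribution of the propensity score. The results are arranged as follows.
\begin{enumerate}
\item In Section~\ref{sec:known}, we give an algorithm with regret $O(\sR_p)$, where $\sR_p$ is the functional in \eqref{eq:rate} (Theorem~\ref{thm:upper}), and we prove a matching lower bound (Theorem~\ref{thm:lower}). Under strict overlap, $\sR_p$ improves \eqref{eq:old} by a factor $1/\kappa$ and has a smaller logarithm. If extreme propensities have a polynomial tail of index $\gamma$, abstention improves the exponent of $n$ when $\gamma>1$ and cannot improve it when $\gamma<1$.
\item In Section~\ref{sec:unknown}, we treat unknown propensities. Only the part of the pointwise bias that exceeds $p/4$ enters the regret, so the nuisance estimates need not converge at any particular rate (Theorem~\ref{thm:dr}).
\item In Section~\ref{sec:app}, we obtain optimal rates for non-abstaining policies under a margin condition (Corollary~\ref{cor:margin}), fast rates that depend only on the overlap of the comparator (Theorem~\ref{thm:single}), and the exact amount of confounding that the bonus can offset (Theorem~\ref{thm:conf}).
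\end{enumerate}
Our main algorithm makes two calls to an empirical welfare maximization (EWM) solver for $\Pi$. This answers an implementation question of \citet{sawarni} for every class that has such a solver.

\paragraph{Related work on abstention.}
The reject option is due to \citet{chow}. \citet{bz} proved the classification analogue of \eqref{eq:old} by abstaining where two nearly optimal classifiers disagree, and \citet{pz} simplified their method. We use the same form of output. Our two-step search is a version of the star algorithm of \citet{audibert}, which \citet{bz} suggest as a route to fewer tuning parameters. We analyze it through an offset inequality, in the manner of \citet{lrs} and \citet{krv}. The iteration in Section~\ref{sec:conf} is modeled on $Q$-aggregation \citep{drz}. A logarithm of the form $\log(np^2/d)$ appears in \citet{mn} for well-specified classification with margin $p$. In the classification problems above, every unit reveals its label. Here the information carried by a unit varies without bound across the population, and the task is to account for all of its scales together.

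\paragraph{Policy learning.}
\citet{kt} and \citet{aw} analyze welfare maximization under overlap. Without uniform overlap, \citet{jin} obtain $n^{-1/2}$ rates by pessimism when the optimal policy is covered. For finite classes, \citet{gnp} prove a bias--variance bound of the same shape as our rate at $p=0$. \citet{liu} choose a clipping threshold separately for each policy, an idea we use in Section~\ref{sec:single}. \citet{kz} study policy learning under bounded confounding. These works do not consider an abstention bonus. Our trimming step follows the trimmed mean of \citet{lm}. Our lower bound combines Assouad's method \citep{tsybakov} with a second moment calculation for random paths in a tree, of the kind used by \citet{maze}.

\section{Notation and Preliminaries}\label{sec:prelim}

The data are $n$ independent copies of $Z=(X,D,Y)$. Here $X\in\cX$ is a covariate, $D\in\{0,1\}$ is a treatment, and $Y=Y(D)$ for potential outcomes $Y(0),Y(1)\in[0,1]$. We write
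\[
g_o(a,x)=\E[Y(a)\mid X=x],\qquad \tau_o(x)=g_o(1,x)-g_o(0,x),\qquad p_o(x)=\P(D=1\mid X=x).
\]
The \emph{overlap} at $x$ is $\omega(x)=\min\{p_o(x),1-p_o(x)\}$, and it is allowed to vanish. Its quantile function is $q(s)=\inf\{z:\P(\omega(X)\le z)\ge s\}$ for $s\in(0,1]$.

\begin{assumption}[Unconfoundedness]\label{as:unc}
$(Y(0),Y(1))\perp D\mid X$.
\end{assumption}

Sample averages are denoted by $\E_n$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve only absolute constants unless we say otherwise. We set $a/0=\infty$ for $a>0$ and $0/0=0$, and we make the usual measurability assumptions on suprema.

\paragraph{Policies.}
Let $\Pi$ be a class of maps $\cX\to\{0,1\}$.

\begin{assumption}[Policy class complexity]\label{as:vc}
$\Pi$ has VC dimension at most $d$, where $d\ge1$.
\end{assumption}

Put $\rho(\pi,\pi')=\P(\pi(X)\ne\pi'(X))$, and let $\rho_n$ be its empirical version. We write $[\pi,\pi']$ for the abstaining policy that follows $\pi$ and $\pi'$ where they agree and outputs $*$ elsewhere.

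\paragraph{Policy value.}
A binary policy has value $V(\pi)=\E[g_o(\pi(X),X)]$, and $\pi^*$ denotes a maximizer of $V$ over $\Pi$. Following \citet{sawarni}, set $g_o(*,x)=\frac12(g_o(0,x)+g_o(1,x))+p$. For $\tpi:\cX\to\{0,1,*\}$ define
\[
V^{(p)}(\tpi)=\E[g_o(\tpi(X),X)],\qquad \Reg^{(p)}(\tpi)=V(\pi^*)-V^{(p)}(\tpi).
\]
In particular,
\begin{equation}\label{eq:pair}
V^{(p)}([\pi,\pi'])=\tfrac12\big(V(\pi)+V(\pi')\big)+p\,\rho(\pi,\pi').
\end{equation}
Throughout, $p\in[0,1]$ and $\delta\in(0,1)$. Larger bonuses are trivial, since always abstaining then has negative regret.

\section{Policy Learning with Abstention}\label{sec:main}

We begin by defining the rate. For $t>0$ and $z\in[0,1]$, let
\[
\eps=\frac{d+\log(1/\delta)}{n},\qquad
\psi_t(z)=\min\Big\{1,\frac tz\Big\}\one\{pz<t\},\qquad
G(t)=\E\,\psi_t(\omega(X)).
\]
The rate is
\begin{equation}\label{eq:rate}
\sR_p=\underbrace{\inf_{t>0}\Big\{\frac{\eps}{t}+G(t)\Big\}}_{\sA_p}
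\;+\;\underbrace{\int_0^1\min\Big\{p,\ \frac{d}{np\,s\,q(s)}\Big\}\,ds}_{\sB_p},
\end{equation}
with $\sB_0=0$. It depends on the data distribution only through the law of $\omega(X)$.

\subsection{Known Propensities}\label{sec:known}

When $p_o$ is known we use the inverse propensity weighted (IPW) score
\begin{equation}\label{eq:ipw}
\Gamma=\frac{DY}{p_o(X)}-\frac{(1-D)Y}{1-p_o(X)}.
\end{equation}
The algorithm discards a few extreme scores and finds an empirical welfare maximizer. It then finds a second policy, which is paid $p$ each time it disagrees with the first.

\begin{algo}[Trimmed two-step learner]\label{alg}
The inputs are scores $\Gamma_i$, covariates $X_i$, the class $\Pi$, the bonus $p$ and the confidence level $\delta$.
\begin{enumerate}
\item \textbf{Trim.} Let $k=\lceil\log(6/\delta)\rceil$. Replace the $\min\{k,n\}$ scores of largest absolute value by zero, breaking ties by index. Call the resulting scores $\hG_i$, and put $\hV(\pi)=\frac1n\sum_i\hG_i\pi(X_i)$.
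\item \textbf{EWM.} Choose $\pi_1\in\argmax_{\pi\in\Pi}\hV(\pi)$.
\item \textbf{EWM with a bonus.} Choose $\pi_2\in\argmax_{\pi\in\Pi}\{\hV(\pi)+p\,\rho_n(\pi,\pi_1)\}$.
\item \textbf{Return} $\tpi=[\pi_1,\pi_2]$.
\end{enumerate}
\end{algo}

Step 3 is an ordinary EWM problem with scores $\hG_i+p(1-2\pi_1(X_i))$. The output agrees with a member of $\Pi$ wherever it does not abstain, as the model of \citet{sawarni} requires.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:unc} and~\ref{as:vc} hold, and let $p_o:\cX\to[0,1]$ be arbitrary. With probability at least $1-\delta$, Algorithm~\ref{alg} with the scores \eqref{eq:ipw} satisfies
\[
\Reg^{(p)}(\tpi)\lesssim\sR_p .
\]
\end{theorem}

No learner does better, whatever the logging mechanism.

\begin{theorem}\label{thm:lower}
Fix an atomless covariate law $P_X$, any propensity $p_o$, integers $n,d\ge1$, a bonus $p\in[0,\frac18]$ and $\delta\in(0,\frac18]$. There is a class $\Pi$ of VC dimension at most $d$ with the following property. For every learner with output $\tpi:\cX\to\{0,1,*\}$, there is a law of the potential outcomes satisfying Assumption~\ref{as:unc} under which
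\[
\P\big(\Reg^{(p)}(\tpi)\ge c\,\sR_p\big)>\delta .
\]
The learner may be randomized and may know $P_X$ and $p_o$. The law can be chosen so that $|\tau_o|\ge3p$ and $\pi^*$ is optimal among all binary policies.
\end{theorem}

The rate is easy to evaluate in the standard cases.

\begin{corollary}\label{cor:rates}
(i) If $\omega(X)\ge\kappa$ almost surely, then
\[
\sR_p\lesssim\min\left\{1,\ \sqrt{\frac{d+\log(1/\delta)}{n\kappa}},\ \frac{d\log(e+n\kappa p^2/d)+\log(1/\delta)}{np\kappa}\right\}.
\]
The two sides have the same order when $\omega\equiv\kappa$.

(ii) Suppose $\eps\le1$ and $c_-z^\gamma\le\P(\omega(X)<z)\le c_+z^\gamma$ for all $z\in(0,1]$. Then, with constants depending on $\gamma,c_-,c_+>0$,
\[
\sR_p\asymp
\begin{cases}
\eps^{\frac{\gamma}{\gamma+1}},&\gamma<1,\\[2pt]
\min\big\{\sqrt\eps,\ \eps^{\frac{\gamma}{\gamma+1}}\,p^{-\frac{\gamma-1}{\gamma+1}}\big\},&\gamma>1.
\end{cases}
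\]
\end{corollary}

\noindent The three results are proved in Appendix~\ref{app:main}.

Part (i) is the sharp form of \eqref{eq:old}. Part (ii) concerns designs for which \eqref{eq:old} gives nothing. When $\gamma>1$, a fixed bonus improves the rate from $n^{-1/2}$ to $n^{-\gamma/(\gamma+1)}$, with no logarithm. When $\gamma<1$, the rate is the same as without a bonus.

The form of \eqref{eq:rate} comes from splitting the population in three. Units with $\omega<t$ are observed under one arm too rarely to be learned from, and we pay their total mass. For units with $t\le\omega<t/p$, the scores are too noisy for the bonus to help, and we pay the usual variance term. These two costs make up $G(t)$. On the remaining units the bonus dominates the noise, and only the cost of searching through $\Pi$ is left. A dyadic level of overlap with $\omega\approx z$ and mass $m$ costs about $\frac{d}{npz}\log(e+mnzp^2/d)$. The integral $\sB_p$ controls the sum of these costs. The lower bound shows that a single class, made of paths in $d$ trees, can force the learner to pay at all levels simultaneously.

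\subsection{Unknown Propensities: Doubly Robust Learner}\label{sec:unknown}

Let $\hat g$ and $\hat p$ be estimates of $g_o$ and $p_o$ with values in $[0,1]$ and $(0,1)$ respectively. We assume that they are independent of the sample, and we condition on them. The doubly robust score and its conditional bias are
\begin{equation}\label{eq:dr}
\begin{split}
\Gamma&=\hat g(1,X)-\hat g(0,X)+\frac{D\,(Y-\hat g(1,X))}{\hat p(X)}-\frac{(1-D)(Y-\hat g(0,X))}{1-\hat p(X)},\\
b(x)&=\E[\Gamma\mid X=x]-\tau_o(x).
\end{split}
\end{equation}
Under Assumption~\ref{as:unc}, the bias has the familiar product form
\begin{equation}\label{eq:bias}
b=(\hat p-p_o)\left(\frac{\hat g(1,\cdot)-g_o(1,\cdot)}{\hat p}+\frac{\hat g(0,\cdot)-g_o(0,\cdot)}{1-\hat p}\right).
\end{equation}
In place of overlap, we ask that neither propensity be underestimated by more than a factor $K$:
\begin{equation}\label{eq:ratio}
p_o\le K\hat p,\qquad 1-p_o\le K(1-\hat p).
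\end{equation}

\begin{theorem}\label{thm:dr}
Suppose Assumption~\ref{as:vc} and \eqref{eq:ratio} hold. With probability at least $1-\delta$, Algorithm~\ref{alg} with the scores \eqref{eq:dr} satisfies
\[
\Reg^{(p)}(\tpi)\le CK^2\,\sR_p+\E\big(|b(X)|-p/4\big)_+ .
\]
If \eqref{eq:ratio} is replaced by $\hat p\in[\kappa,1-\kappa]$, the same bound holds with first term $C\{d\log(e+np^2/d)+\log(1/\delta)\}/(np\kappa^2)$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:dr}.

\begin{remark}
The doubly robust bound of \citet{sawarni} adds $\mathrm{Err}^2/(p\kappa^2)$ to \eqref{eq:old}. Here $\mathrm{Err}^2$ is an upper bound on $\E[(\hat p-p_o)^2\sum_a(\hat g(a,X)-g_o(a,X))^2]$, and their algorithm takes it as an input. If $\hat p\in[\kappa,1-\kappa]$, then \eqref{eq:bias} and the inequality $(u-p/4)_+\le u^2/p$ show that our bias term is at most $2\,\mathrm{Err}^2/(p\kappa^2)$. It can be far smaller, since it vanishes once $\|b\|_\infty\le p/4$. For example, for fixed $p$ and $\kappa$, plain IPW ($\hat g=0$) with any uniformly consistent propensity estimate eventually has the known-propensity rate.
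\end{remark}

\section{Applications}\label{sec:app}

We now apply the same tools to three neighboring problems. The proofs are in Appendix~\ref{app:app}.

\subsection{Learning Rates Without Abstention}

The intermediate policy $\pi_1$ belongs to $\Pi$ and does not depend on $p$. It is optimal in its own right.

\begin{corollary}\label{cor:margin}
In the setting of Theorem~\ref{thm:upper}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $V(\pi^*)-V(\pi_1)\lesssim\sR_0$.
\item[(ii)] If $|\tau_o(X)|\ge h$ almost surely and $\pi^*$ is optimal among all binary policies, then $V(\pi^*)-V(\pi_1)\lesssim\sR_{h/3}$.
\end{enumerate}
For $\delta\le\frac18$ and $h\le\frac38$, both rates are optimal in the sense of Theorem~\ref{thm:lower}.
\end{corollary}

\citet{sawarni} interpret the bonus informally as a synthetic margin. Part (ii) makes this precise: for every overlap distribution, agnostic learning with bonus $p\le1/8$ has the same minimax rate as well-specified learning with margin $3p$. Part (i) says what to do if no expert turns out to be available. The abstentions should then be filled by $\pi_1$. They should not be filled by coin flips, because the abstention region of Algorithm~\ref{alg} need not shrink.

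\subsection{Fast Rates When Only the Comparator Is Covered}\label{sec:single}

A treatment may be rare simply because no good policy would assign it. In that case one wants a bound that involves only $e_\pi(x)=\P(D=\pi(x)\mid X=x)$ for the comparator $\pi$. Let
\[
\ell=\frac{d\log(e+n/d)+\log(1/\delta)}{n},\qquad \cT=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\},
\]
and define
\[
f_{\pi,t}(Z)=\frac{Y\,\one\{D=\pi(X),\ e_\pi(X)\ge t\}}{e_\pi(X)},\qquad
\hat a(\pi)=\min_{t\in\cT}\Big\{\frac\ell t+\E_n\psi_t(e_\pi(X))\Big\}.
\]
Let $t_\pi$ be the smallest minimizer. For a sufficiently large absolute constant $C_0$, we use the pessimistic objective
\begin{equation}\label{eq:pess}
\hV(\pi)=\E_nf_{\pi,t_\pi}-C_0\,\hat a(\pi).
\end{equation}

\begin{theorem}\label{thm:single}
Suppose Assumptions~\ref{as:unc} and~\ref{as:vc} hold, and run Steps 2--4 of Algorithm~\ref{alg} with the objective \eqref{eq:pess}. With probability at least $1-\delta$, for all $\pi\in\Pi$,
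\[
V(\pi)-V^{(p)}(\tpi)\lesssim\inf_{t>0}\Big\{\frac\ell t+\E\,\psi_t(e_\pi(X))\Big\}.
\]
In particular, if $e_{\pi^*}(X)\ge\kappa^*$ almost surely for some unknown $\kappa^*$, then $\Reg^{(p)}(\tpi)\lesssim\ell/(p\kappa^*)$.
\end{theorem}

Unlike Algorithm~\ref{alg}, this variant uses $d$, and its objective is not a plain EWM problem.

\subsection{Robustness to Hidden Confounding}\label{sec:conf}

Theorem~\ref{thm:dr} does not use Assumption~\ref{as:unc}, so $b$ may include confounding bias. A few more EWM calls raise the tolerance from $p/4$ toward $p$. Fix an integer $T\ge2$ and continue Step 3 by choosing
\[
\pi_{j+1}\in\argmax_{\pi\in\Pi}\{\hV(\pi)+p\,\rho_n(\pi,\pi_j)\},\qquad j=1,\dots,T+1 .
\]
Put $\Phi_j=\hV(\pi_j)+\hV(\pi_{j+1})+p\,\rho_n(\pi_j,\pi_{j+1})-2\hV(\pi_1)$. Return $\tpi_T=[\pi_j,\pi_{j+1}]$ for an index $j\le T$ that minimizes $\Phi_{j+1}-\Phi_j$.

\begin{theorem}\label{thm:conf}
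(i) Suppose Assumption~\ref{as:vc} and \eqref{eq:ratio} hold, and use the scores \eqref{eq:dr}. With probability at least $1-\delta$,
\[
\Reg^{(p)}(\tpi_T)\le CK^2T\,\sR_p+\E\big(|b(X)|-(1-2/T)\,p\big)_+ .
\]
(ii) Let $p<\bar b\le(1-p)/2$, let $\hat p=p_o\equiv\frac12$, and let $\Pi$ consist of the two constant policies. For every $n$ and every learner there is a confounded law with $|b|\equiv\bar b$ under which $\E\,\Reg^{(p)}(\tpi)\ge(\bar b-p)^2/(2\bar b)$.
\end{theorem}

Thus a bias of size at most $\bar b<p$ costs only the factor $T=\lceil2p/(p-\bar b)\rceil$, while a bias above $p$ rules out vanishing worst-case regret.

\section{Conclusion}

We determined the minimax regret of policy learning with abstention over VC classes, up to an absolute constant, for every distribution of the propensity score. Two welfare maximizations on trimmed scores attain it, and they tolerate bias of the order of the bonus. Several questions remain. Our lower bound is for a worst-case class of dimension $d$, and particular classes may be easier. It is also restricted to $p\le1/8$. Some restriction is needed, since always abstaining has no positive regret once $p\ge1/2$, but we do not know how the rate behaves near that point. Finally, it would be useful to obtain Theorem~\ref{thm:single} using only EWM calls.

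\appendix

\section{Missing Proofs from Section~\ref{sec:known}}\label{app:main}

\paragraph{Additional notation.}
Write $L=\log(1/\delta)$ and $\log_+u=\max\{0,\log u\}$. The trimming level satisfies $k\le3(d+L)=3n\eps$. Since $\psi_t(0)=1$ for all $t$, and $\psi_t\equiv1$ for $t>1$, we have
\begin{equation}\label{eq:facts}
\min\{1,\eps\}\le\sA_p\le1,\qquad \P(\omega(X)=0)\le\sA_p .
\end{equation}
Replacing $d$ by $10d$ multiplies $\sR_p$ by at most $10$. A fixed Boolean combination of two sets, each ranging over a class of VC dimension at most $d$, gives a class of VC dimension at most $10d$. This follows from Sauer's lemma and $(10e)^2<2^{10}$.

For $K\ge1$, we call a score $\Gamma=\Gamma(Z)$ \emph{$K$-regular} if, almost surely,
\begin{equation}\label{eq:regular}
\omega(X)\,|\Gamma|\le K\qquad\text{and}\qquad\E[\,|\Gamma|\mid X]\le K .
\end{equation}
These conditions imply $\E[\Gamma^2\mid X]\le K^2/\omega(X)$. Lemma~\ref{lem:dev} and Proposition~\ref{prop:master} use $\omega$ only through \eqref{eq:regular}. They remain valid for any measurable $\omega:\cX\to[0,\frac12]$, with $\sR_p$ computed from that function.

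\subsection{Concentration Inequalities}

We use three published results. In the last two, $\mathcal F$ is a class of functions with envelope $F\le1$, and $M=\sup_{f\in\mathcal F}|(\E_n-\E)f|$.
\begin{enumerate}
\item[(F1)] \citep{haussler} For any probability measure $Q$ and $u\in(0,1]$, a class of sets of VC dimension at most $v$ has $L_1(Q)$ covering number at most $e(v+1)(2e/u)^v$ at radius $u$.
\item[(F2)] \citep[Corollary~5.1]{cck} Suppose that, for all finitely supported $Q$ and all $u\in(0,1]$, the $L_2(Q)$ covering number of $\mathcal F$ at radius $u\|F\|_{L_2(Q)}$ is at most $(a/u)^w$, where $a\ge e$ and $w\ge1$. If $\sigma>0$ and $\sup_f\E f^2\le\sigma^2\le\E F^2$, then $\E M\lesssim\sqrt{\sigma^2\lambda/n}+\lambda/n$, where $\lambda=w\log(a\sqrt{\E F^2}/\sigma)$.
\item[(F3)] \citep[Talagrand's inequality;][]{bousquet} If $\sup_f\E f^2\le r$, then $M\lesssim\E M+\sqrt{ry/n}+y/n$ with probability at least $1-e^{-y}$.
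\end{enumerate}

The first lemma is a standard localization argument. What matters later is that the logarithm involves the second moment of the multiplier.

\begin{lemma}\label{lem:offset}
Let $\cH$ be a class of sets of VC dimension at most $v$, where $v\ge1$. Let $\eta>0$ and $x\ge1$, and let $\xi=\xi(Z)$ satisfy $|\xi|\le1/\eta$. With probability at least $1-e^{-x}$, for all $H\in\cH$,
\[
|(\E_n-\E)\,\xi\one_H|\le\eta\,\E[\xi^2\one_H]+\frac{C}{n\eta}\Big\{v\log\Big(e+\frac{n\eta^2\,\E\xi^2}{v}\Big)+x\Big\}.
\]
\end{lemma}

\begin{proof}
By rescaling, take $\eta=1$. The left side is at most $2$, so we may assume $v\le n$. Put $\Lambda=v\log(e+n\E\xi^2/v)$. For $r\ge v/n$, let $M_r$ be the supremum of the left side over the sets with $\E[\xi^2\one_H]\le r$.

Use the envelope $F=\max\{|\xi|,\sqrt{v/n}\}$. By (F1), applied to the measure proportional to $\xi^2\,dQ$, the covering condition in (F2) holds with $a=2e$ and $w=2v$. Take $\sigma^2=\min\{r,\E F^2\}\ge v/n$. Then $\E F^2/\sigma^2\le1+n\E\xi^2/v$, so
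\[
\E M_r\lesssim\sqrt{r\Lambda/n}+\Lambda/n.
\]
Let $u=(\Lambda+x)/n$. Apply (F3) with $r_j=2^ju$ and $y=x+j$ for each $j\ge1$. Outside an event of probability at most $e^{-x}$, for all $j\ge 1$,
\[
M_{r_j}\le Cu\big(\sqrt{2^j(1+j)}+1+j\big)\le r_j/2+C'u .
\]
Given $H$, take the smallest $j\ge1$ with $\E[\xi^2\one_H]\le r_j$. Then $r_j/2\le\E[\xi^2\one_H]+u$, which proves the claim.
\end{proof}

The next lemma is the main step of the upper bound.

\begin{lemma}\label{lem:dev}
Let $\Gamma$ be $K$-regular, and let $\hG_i$ be the trimmed scores of Algorithm~\ref{alg}. Let $\cH$ be a class of subsets of $\cX$ of VC dimension at most $d$, and let $\theta\in(0,1]$. With probability at least $1-3e^{-k}$, for all $H\in\cH$,
\[
\Big|\frac1n\sum_{i=1}^n\hG_i\one_H(X_i)-\E[\Gamma\one_H]\Big|\le\theta p\,\P(H)+\frac{CK^2}{\theta}\,\sR_p .
\]
The same holds, with a larger $C$, for VC dimension at most $10d$.
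\end{lemma}

\begin{proof}
Choose $t$ with $\eps/t+G(t)\le2\sA_p$. Since $p\le1$, the following sets partition $\cX$:
\[
S_-=\{\omega<t\},\qquad S_\circ=\{\omega\ge t,\ p\omega<t\},\qquad S_j=\{2^jt\le p\omega<2^{j+1}t\}\quad(j\ge0).
\]
Note that $G(t)=\P(S_-)+t\,\E[\one_{S_\circ}/\omega]$.

\emph{Step 1: trimming and the set $S_-$.}
Let $W_i=|\Gamma_i|\one_{S_-}(X_i)$, so that $\E W_1\le K\P(S_-)$. Let $\Sigma$ be the sum of all but the $k$ largest of the $W_i$, with $\Sigma=0$ if $n\le k$. Any sum of the $W_i$ that omits at most $k$ indices is at least $\Sigma$. Summing over one index at a time therefore gives
\[
\Sigma^k\le\sum_{i_1,\dots,i_k\text{ distinct}}W_{i_1}\cdots W_{i_k}.
\]
Hence $\E\Sigma^k\le(n\E W_1)^k$. By Markov's inequality, $\Sigma\le enK\P(S_-)$ with probability at least $1-e^{-k}$.

Let $I$ be the set of trimmed indices. Outside $S_-$ we have $|\Gamma|\le K/t$, so $\sum_{i\in I}W_i\ge\sum_{i\in I}|\Gamma_i|-kK/t$. By the choice of $I$, the sum $\sum_{i\in I}|\Gamma_i|$ is at least the sum of the $|I|$ largest $W_i$. It follows that $\sum_{i\notin I}W_i\le\Sigma+kK/t$, and so
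\[
\frac1n\sum_i\big|\hG_i-\Gamma_i\one_{S_-^c}(X_i)\big|+\E\big[|\Gamma|\one_{S_-}\big]
\le\frac{2kK}{nt}+(e+1)K\P(S_-)\lesssim K\sA_p .
\]
It remains to bound $(\E_n-\E)\Gamma\one_{H\cap S}$, with untrimmed scores, for $S=S_\circ$ and for each $S=S_j$.

\emph{Step 2: the set $S_\circ$.}
Apply Lemma~\ref{lem:offset} with $\xi=\Gamma\one_{S_\circ}$, $\eta=t/K$ and $x=k$, and use $\log(e+u)\le1+u$. With probability at least $1-e^{-k}$, for all $H$,
\[
|(\E_n-\E)\xi\one_H|\lesssim\eta\,\E\xi^2+\frac{d+k}{n\eta}\lesssim K\Big(G(t)+\frac\eps t\Big)\lesssim K\sA_p .
\]

\emph{Step 3: the sets $S_j$.}
These are empty if $p=0$, so let $p>0$. Put $m_j=\P(S_j)$ and $s_0=d/(ntp)$. Apply Lemma~\ref{lem:offset} with
\[
\xi_j=\Gamma\one_{S_j},\qquad\eta_j=\theta2^jt/K^2,\qquad x_j=k+j+1 .
\]
The failure probabilities sum to at most $e^{-k}$. On $S_j$ we have $1/\omega\le p/(2^jt)$. Therefore
\[
|\xi_j|\le1/\eta_j,\qquad
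\eta_j\E[\xi_j^2\one_H]\le\theta p\,\P(H\cap S_j),\qquad
n\eta_j^2\E\xi_j^2/d\le2^jm_j/s_0 .
\]
Also $\log(e+2^ju)\le2+j+\log_+u$. Summing over $j$, we obtain
\[
\sum_{j\ge0}|(\E_n-\E)\xi_j\one_H|\le\theta p\,\P(H)+\frac{CK^2}{\theta}\Big(\frac\eps t+\frac{d}{nt}\sum_{j\ge0}2^{-j}\log_+\frac{m_j}{s_0}\Big).
\]
The last sum vanishes if $s_0\ge1$. Otherwise,
\[
\frac{d}{nt}\sum_{j\ge0}2^{-j}\log_+\frac{m_j}{s_0}=\int_{s_0}^1\frac{d}{nts}\sum_{j:\,m_j>s}2^{-j}\,ds .
\]
If $m_j>s$, then $q(s)\le2^{j+1}t/p$. The inner geometric sum is thus at most $\min\{2,\,4t/(p\,q(s))\}$. Since $d/(nts)\le p$ for $s\ge s_0$, the integral is at most $4\sB_p$.

Adding the three steps proves the bound. The last sentence of the lemma follows by replacing $d$ with $10d$, which does not change $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\hV:\Pi\to\mathbb R$ be any objective and let $\beta\in(0,1]$. We call a pair $(\pi_1,\pi_2)$ \emph{$\beta$-balanced} if, for every $\pi\in\Pi$,
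\begin{equation}\label{eq:bal}
2\hV(\pi)-\hV(\pi_1)-\hV(\pi_2)\le2p\,\rho_n(\pi_1,\pi_2)-\beta p\,\{\rho_n(\pi,\pi_1)+\rho_n(\pi,\pi_2)\}.
\end{equation}

\begin{lemma}\label{lem:bal}
For any objective $\hV$, Steps 2 and 3 of Algorithm~\ref{alg} produce a $\frac12$-balanced pair.
\end{lemma}

\begin{proof}
Step 2 gives $\hV(\pi)\le\hV(\pi_1)$. Step 3 gives $\hV(\pi)-\hV(\pi_2)\le p\rho_n(\pi_1,\pi_2)-p\rho_n(\pi,\pi_1)$. So the left side of \eqref{eq:bal} is at most
\[
2p\rho_n(\pi_1,\pi_2)-p\{\rho_n(\pi,\pi_1)+\rho_n(\pi_1,\pi_2)\}.
\]
The expression in braces is at least $\rho_n(\pi,\pi_1)$ and, by the triangle inequality, at least $\rho_n(\pi,\pi_2)$. It is therefore at least their average.
\end{proof}

\begin{lemma}\label{lem:det}
Let $(\pi_1,\pi_2)$ be $\beta$-balanced and fix $\pi\in\Pi$. Let $\alpha,\theta,u,u'\ge0$ with $\alpha+4\theta\le\beta$. Suppose that, for all $\pi',\pi''\in\Pi$,
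\begin{align}
V(\pi)-V(\pi')&\le\hV(\pi)-\hV(\pi')+(\alpha+\theta)p\,\rho(\pi,\pi')+u,\label{eq:h1}\\
p\,|\rho_n(\pi',\pi'')-\rho(\pi',\pi'')|&\le\theta p\,\rho(\pi',\pi'')+u'.\label{eq:h2}
\end{align}
Then $V(\pi)-V^{(p)}([\pi_1,\pi_2])\le u+2u'$.
\end{lemma}

\begin{proof}
Let $r=\rho(\pi,\pi_1)+\rho(\pi,\pi_2)$, so that $\rho(\pi_1,\pi_2)\le r$. By \eqref{eq:h2}, the right side of \eqref{eq:bal} is at most $2p\rho(\pi_1,\pi_2)+(3\theta-\beta)pr+4u'$. Adding \eqref{eq:h1} for $\pi'=\pi_1$ and $\pi'=\pi_2$, we get
\[
2V(\pi)-V(\pi_1)-V(\pi_2)-2p\rho(\pi_1,\pi_2)\le(\alpha+4\theta-\beta)pr+2u+4u'\le2u+4u' .
\]
The claim follows from \eqref{eq:pair}.
\end{proof}

\begin{proposition}\label{prop:master}
Suppose Assumption~\ref{as:vc} holds. Let $\Gamma$ be $K$-regular, with bias $b(x)=\E[\Gamma\mid X=x]-\tau_o(x)$, and let $\hV$ be as in Step 1 of Algorithm~\ref{alg}. Let $0\le\alpha<\beta\le1$. With probability at least $1-\delta$, every $\beta$-balanced pair satisfies
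\[
\Reg^{(p)}([\pi_1,\pi_2])\le\frac{CK^2}{\beta-\alpha}\,\sR_p+\E\big(|b(X)|-\alpha p\big)_+ .
\]
\end{proposition}

\begin{proof}
Let $\theta=(\beta-\alpha)/4$. We have $\pi^*-\pi'=(2\pi^*-1)\one\{\pi'\ne\pi^*\}$, and the sets $\{\pi'\ne\pi^*\}$ form a class of VC dimension at most $d$. Apply Lemma~\ref{lem:dev} to the score $(2\pi^*(X)-1)\Gamma$, which has the same trimmed indices as $\Gamma$. Since $V(\pi^*)-V(\pi')=\E[(\Gamma-b)(\pi^*-\pi')]$, we get, for all $\pi'\in\Pi$,
\begin{equation}\label{eq:key}
V(\pi^*)-V(\pi')\le\hV(\pi^*)-\hV(\pi')+\theta p\,\rho(\pi^*,\pi')+\frac{CK^2}{\theta}\sR_p+\E\big[|b|\one\{\pi'\ne\pi^*\}\big].
\end{equation}
The last term is at most $\alpha p\,\rho(\pi^*,\pi')+\E(|b|-\alpha p)_+$. This gives \eqref{eq:h1} for $\pi=\pi^*$.

Next apply Lemma~\ref{lem:dev} to the constant score $p$, which is $1$-regular, and to the sets $\{\pi'\ne\pi''\}$. Trimming changes the resulting averages by at most $\min\{1,k/n\}$, which is $O(\sA_p)$ by \eqref{eq:facts}. This gives \eqref{eq:h2} with $u'=C\sR_p/\theta$. The total failure probability is at most $6e^{-k}\le\delta$, and Lemma~\ref{lem:det} completes the proof.
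\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The score \eqref{eq:ipw} is $2$-regular. Under Assumption~\ref{as:unc}, its bias is zero where $\omega>0$ and at most $1$ in absolute value where $\omega=0$. So $\E|b|\le\sA_p$ by \eqref{eq:facts}. Apply Lemma~\ref{lem:bal} and Proposition~\ref{prop:master} with $\beta=\frac12$ and $\alpha=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The construction.}
Fix an effect size $\Delta:\cX\to[3p,\frac38]$. For $S\subseteq\cX$ put
\[
\nu(S)=\E[\Delta\one_S],\qquad\iota(S)=n\,\E[\omega\Delta^2\one_S].
\]
These measure the welfare at stake on $S$ and the information that the sample carries about it.

A \emph{forest} with $m$ trees and depth $J$ is a family of disjoint cells $S_{i,v}\subseteq\cX$, indexed by $i\le m$ and by binary words $v$ of length $1\le|v|\le J$. For $\sigma\in\{0,1\}^{m\times J}$, let $\pi_\sigma$ treat exactly those cells $S_{i,v}$ for which $v$ is a prefix of the row $\sigma_i$. Let $\Pi$ be the set of all $\pi_\sigma$.

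This class has VC dimension at most $m$. Indeed, points outside the cells are never treated, and two points of the same tree cannot be shattered. If the word of the first is a prefix of the word of the second, the labels $(0,1)$ are impossible. If neither word is a prefix of the other, the labels $(1,1)$ are impossible.

Under the law $P_\sigma$, the variables $D$, $Y(0)$ and $Y(1)$ are independent Bernoulli variables given $X$, and $D$ has mean $p_o(X)$. Call the arm with propensity $\omega(X)$ the rare arm, choosing arm $1$ in case of a tie. The other arm has mean $\frac12$. The rare arm has mean $\frac12\pm\Delta(X)$, with the sign chosen so that $\tau_o=(2\pi_\sigma-1)\Delta$. Then $|\tau_o|\ge3p$, and $\pi_\sigma$ is optimal among all binary policies. At any point, the opposite treatment loses $\Delta$ and abstention loses $\Delta/2-p\ge\Delta/6$. Hence, under $P_\sigma$,
\begin{equation}\label{eq:loss}
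\Reg^{(p)}(\tpi)\ge\tfrac16\,\nu(\tpi\ne\pi_\sigma).
\end{equation}
We will also use
\begin{equation}\label{eq:chi}
\chi^2\big(\mathrm{Ber}(\tfrac12\pm\Delta)\,\big\|\,\mathrm{Ber}(\tfrac12\mp\Delta)\big)=\frac{4\Delta^2}{1/4-\Delta^2}\le37\Delta^2 .
\end{equation}

\begin{lemma}\label{lem:forest}
Suppose that every cell satisfies $\iota(S_{i,v})\le1/400$ and $\nu(S_{i,v})=a_{|v|}$, for some $a_1,\dots,a_J>0$. Let $w=m\sum_ja_j$. For every learner there is a $\sigma$ with $P_\sigma(\Reg^{(p)}(\tpi)\ge w/24)\ge1/7$.
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly. For $i\le m$ and $j\le J$, let $u$ be the word formed by the first $j-1$ bits of $\sigma_i$, and set
\[
\mathcal L_{ij}=\nu\big(\{\tpi\ne\pi_\sigma\}\cap(S_{i,u0}\cup S_{i,u1})\big).
\]
Condition on $u$ and on the rows other than $i$. For $z\in\{0,1\}$, let $Q_z$ be the law of the sample given $\sigma_{ij}=z$. It is a mixture over the later bits of $\sigma_i$. The deeper cells also carry information about $\sigma_{ij}$, and we must show that this information is small.

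Let $Q$ be the product law obtained by stopping the treated path of tree $i$ at $u$. Take two independent uniform continuations of $uz$, and let $N\ge1$ be the number of cells of depth at least $j$ that they share. Then $\P(N\ge l)\le2^{1-l}$ for $l\ge1$. Consider their two likelihood ratios with respect to $Q$ for a single observation. Given $X$ outside the shared cells, one ratio equals $1$ and the other has mean $1$. Given $X$ in a shared cell, the ratios coincide, and their second moment is at most $1+37\omega\Delta^2$ by \eqref{eq:chi}. With $y=e^{37/400}<10/9$, it follows that
\[
1+\chi^2(Q_z\|Q)\le\E\Big(1+\frac{37N}{400n}\Big)^n\le\E\,y^N\le\sum_{l\ge1}(y/2)^l=\frac{y}{2-y}\le\frac54 .
\]
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(Q_0,Q_1)\le\frac12$.

On $S_{i,u0}\cup S_{i,u1}$, the policy $\pi_\sigma$ does not depend on the later bits, and it is reversed when $\sigma_{ij}$ is flipped. For any fixed $\tpi$, the two possible values of $\mathcal L_{ij}$ therefore sum to at least $2a_j$. Thus
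\[
\E\mathcal L_{ij}\ge a_j\big(1-\mathrm{TV}(Q_0,Q_1)\big)\ge a_j/2.
\]
The sum $\mathcal L=\sum_{i,j}\mathcal L_{ij}$ satisfies $\E\mathcal L\ge w/2$ and $0\le\mathcal L\le2w$. Hence $\P(\mathcal L\ge w/4)\ge1/7$, and the same holds under $P_\sigma$ for some fixed $\sigma$. The cells are disjoint, so $\mathcal L\le\nu(\tpi\ne\pi_\sigma)$. Now apply \eqref{eq:loss}.
\end{proof}

Since $\max\{\sA_p,\sB_p\}\ge\sR_p/2$ and $\delta<1/7$, it suffices to build one forest for each of the two terms.

\paragraph{The term $\sA_p$.}
Let $t=2\eps/\sA_p$. The definition of $\sA_p$ gives $G(t)\ge\sA_p/2$. Take $\Delta=\max\{3p,\frac38\psi_t(\omega)\}$ and $S=\{p\omega<t\}$. Then $\nu(S)\ge3\sA_p/16$. On $S$ we have $\psi_t(\omega)\ge p$, so $\omega\Delta\le3\omega\psi_t(\omega)\le3t$. Thus $\iota\le3nt\,\nu$ on subsets of $S$. The measure $\nu$ is atomless, so we can choose $S'\subseteq S$ with $\nu(S')=\sA_p/2400$. For this set, $3nt\,\nu(S')=(d+L)/400$.

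If $L\le d$, cut $S'$ into $2d$ cells of equal $\nu$-measure. They form a forest with $d$ trees and depth $1$, and each cell has $\iota\le1/400$. Lemma~\ref{lem:forest} applies with $w=\sA_p/4800$.

If $L>d$, cut $S'$ into two cells, forming one tree of depth $1$. The two policies $\pi_\sigma$ are opposite on $S'$. By \eqref{eq:chi}, the Kullback--Leibler divergence between the two sample laws is at most $37\iota(S')\le L/4$. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. The two losses $\nu(\tpi\ne\pi_\sigma)$ sum to at least $\nu(S')$. So, for one of the two values of $\sigma$,
\[
P_\sigma\big(\nu(\tpi\ne\pi_\sigma)\ge\nu(S')/2\big)\ge\tfrac14\delta^{1/4}>\delta,
\]
where the last step uses $\delta\le1/8$. We conclude by \eqref{eq:loss}.

\paragraph{The term $\sB_p$.}
Let $p>0$ and take $\Delta\equiv3p$. Because $P_X$ is atomless, there is a uniform variable $U=U(X)$ with $\omega(X)=q(U)$ almost surely \citep[Appendix~A.3]{fs}. The function $r(s)=d/(np^2q(s))$ is nonincreasing and bounded away from zero. Let $J\ge1$ be the smallest integer with $2^{1-J}\le r(2^{1-J})$. For $1\le j\le J$ put $s_j=2^{j-J}$, and define
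\[
\mu_1=s_1,\qquad\mu_j=r(s_j)\quad(2\le j\le J).
\]
Then $\mu_j\le r(s_j)$ for all $j$. If $J\ge2$, the minimality of $J$ gives $r(s_2)<s_2=2s_1$. Hence $\mu_j\le2s_1$ for all $j$.

We build $d$ trees of depth $J$, placing depth $j$ inside the band $\{s_j/2<U\le s_j\}$. This band has mass $2^{j-2}s_1$, so it contains $d2^j$ disjoint cells of mass $\mu_j/(3600d)$. On these cells $\omega\le q(s_j)$, and therefore each has
\[
\iota\le\frac{9np^2q(s_j)\mu_j}{3600d}\le\frac1{400}.
\]
Lemma~\ref{lem:forest} applies with $w=p\sum_j\mu_j/1200$. Finally,
\[
\sB_p=p\int_0^1\min\{1,r(s)/s\}\,ds\le p\Big(2s_1+\sum_{j=2}^{J-1}r(s_j)\log2\Big)\le2p\sum_{j}\mu_j=2400\,w .
\]
This proves Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

(i) If $\omega\ge\kappa$, then $G(t)\le\min\{1,t/\kappa\}\one\{t>p\kappa\}$, with equality when $\omega\equiv\kappa$. The choices $t\to\infty$, $t=\sqrt{\eps\kappa}$ and $t=p\kappa$ give
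\[
\sA_p\le\min\{1,\ 2\sqrt{\eps/\kappa},\ \eps/(p\kappa)\}.
\]
When $\omega\equiv\kappa$, treating $t\le p\kappa$ and $t>p\kappa$ separately shows that this is an equality. For $p>0$ put $a=d/(np\kappa)$. Then
\[
\sB_p\le\int_0^1\min\{p,a/s\}\,ds=\min\{p,a\}+a\log_+(p/a),
\]
again with equality when $\omega\equiv\kappa$. The integral is also at most $\min\{1,2\sqrt{pa}\}$, and $pa\le\eps/\kappa$. Since $p/a=n\kappa p^2/d$, both claims follow by adding the two terms.

(ii) Let $t\le1$. Suppose first that $\gamma<1$. Then $\P(\omega<t)\le G(t)\le\E\min\{1,t/\omega\}$, and summing over dyadic ranges of $\omega$ gives $G(t)\asymp t^\gamma$. Suppose next that $\gamma>1$, and let $z=\min\{1,t/p\}\ge t$. Then
\[
\frac tz\,\P(\omega<z)\le G(t)\le t\,\E\big[\one\{\omega<z\}/\omega\big].
\]
Dyadic summation now gives $G(t)\asymp tz^{\gamma-1}=\min\{t,t^\gamma p^{1-\gamma}\}$. In both cases, minimizing $\eps/t+G(t)$ gives the stated order for $\sA_p$. Values $t>1$ do not matter, because $G(t)=1$ there.

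Finally, $q(s)\gtrsim s^{1/\gamma}$, so $\sB_p\lesssim p\min\{1,(\eps/p^2)^{\gamma/(\gamma+1)}\}$. For $\gamma<1$ this is at most $\eps^{\gamma/(\gamma+1)}$. For $\gamma>1$ it is at most each of the two expressions in the stated minimum.\qed

\section{Doubly Robust Abstention: Proofs}\label{app:dr}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
Adding the two inequalities in \eqref{eq:ratio} shows that $K\ge1$. The score \eqref{eq:dr} satisfies
\[
|\Gamma|\le1+\frac{D}{\hat p(X)}+\frac{1-D}{1-\hat p(X)} .
\]
By \eqref{eq:ratio}, $\omega|\Gamma|\le\frac12+K$ and $\E[\,|\Gamma|\mid X]\le1+2K$. So $\Gamma$ is $3K$-regular. The first claim follows from Lemma~\ref{lem:bal} and Proposition~\ref{prop:master} with $\beta=\frac12$ and $\alpha=\frac14$.

If instead $\hat p\in[\kappa,1-\kappa]$, then $|\Gamma|\le2/\kappa$. So $\Gamma$ is $(2/\kappa)$-regular with respect to the constant function $\frac12$ in place of $\omega$. Apply Proposition~\ref{prop:master} with that function, and evaluate its rate by Corollary~\ref{cor:rates}(i).
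\end{proof}

\section{Missing Proofs from Section~\ref{sec:app}}\label{app:app}

\subsection{Proof of Corollary~\ref{cor:margin}}

The derivation of \eqref{eq:key} is valid for any $\theta\in(0,1]$ and any fixed $p$. Use it with the IPW score, $\theta=1$ and $\pi'=\pi_1$. Since $\hV(\pi^*)\le\hV(\pi_1)$ and $\E|b|\le\sA_p$,
\[
V(\pi^*)-V(\pi_1)\le p\,\rho(\pi^*,\pi_1)+C\sR_p .
\]
Part (i) is the case $p=0$. In part (ii), $V(\pi^*)-V(\pi_1)\ge h\rho(\pi^*,\pi_1)$, so we take $p=h/3$ and rearrange. Optimality is Theorem~\ref{thm:lower} at $p=0$ and $p=h/3$, applied to learners that never abstain.\qed

\subsection{Proof of Theorem~\ref{thm:single}}

Write $G_\pi(t)=\E\psi_t(e_\pi(X))$, and let $\widehat G_\pi(t)$ be its empirical version. We first show that, with probability at least $1-\delta$, the following hold for all $\pi,\pi'\in\Pi$ and all $t\le t'$ in $\cT$:
\begin{align}
|\widehat G_\pi(t)-G_\pi(t)|&\le\tfrac12G_\pi(t)+C\ell,\label{eq:c1}\\
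|\rho_n(\pi,\pi')-\rho(\pi,\pi')|&\le\tfrac18\rho(\pi,\pi')+C\ell,\label{eq:c2}\\
|(\E_n-\E)(f_{\pi,t}-f_{\pi',t'})|&\le\tfrac t{16}\,\E(f_{\pi,t}-f_{\pi',t'})^2+C\ell/t.\label{eq:c3}
\end{align}
Each follows from Lemma~\ref{lem:offset}. For \eqref{eq:c1}, take $\eta=\frac12$, with $\xi=\psi_t(p_o)$ on the sets $\{\pi=1\}$ and $\xi=\psi_t(1-p_o)$ on the sets $\{\pi=0\}$. For \eqref{eq:c2}, take $\xi=1$ and $\eta=\frac18$. For \eqref{eq:c3}, let $e_D$ be the propensity of the observed arm, and put $H_{\pi,t}=\{D=\pi(X),\,e_D\ge t\}$. For fixed $t$, these sets form a class of VC dimension at most $d$. With $\xi=Y\one\{e_D\ge t\}/e_D$,
\[
f_{\pi,t}-f_{\pi',t'}=\xi\one_{H_{\pi,t}\setminus H_{\pi',t'}}-\xi\one_{H_{\pi',t'}\setminus H_{\pi,t}},
\]
and we apply the lemma to both terms with $\eta=t/16$. In all there are $O(|\cT|^2)$ applications. The union bound is absorbed in $\ell$, since $d\log(e+n/d)\ge\log(e+n)$.

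Next we claim that, for $t\le t'$,
\begin{equation}\label{eq:var}
t\,\E(f_{\pi,t}-f_{\pi',t'})^2\le2p\,\rho(\pi,\pi')+G_\pi(t)+G_{\pi'}(t').
\end{equation}
Condition on $X$. If $\pi(X)\ne\pi'(X)$, then $t$ times the conditional second moment is at most
\[
\frac{t\one\{e_\pi\ge t\}}{e_\pi}+\frac{t'\one\{e_{\pi'}\ge t'\}}{e_{\pi'}}\le2p+\psi_t(e_\pi)+\psi_{t'}(e_{\pi'}).
\]
If $\pi(X)=\pi'(X)$, the difference vanishes unless $t\le e_{\pi'}<t'$. In that case $t$ times the conditional second moment is at most $1=\psi_{t'}(e_{\pi'})$. This proves \eqref{eq:var}.

By Assumption~\ref{as:unc}, $0\le V(\pi)-\E f_{\pi,t}\le\P(e_\pi<t)\le G_\pi(t)$. By \eqref{eq:c1} and $t_\pi\le1$, we have $\ell/t_\pi+G_\pi(t_\pi)\lesssim\hat a(\pi)$. Combine these facts with \eqref{eq:c3} and \eqref{eq:var}, exchanging $\pi$ and $\pi'$ in those two bounds if $t_\pi>t_{\pi'}$. For $C_0$ large enough and all $\pi,\pi'\in\Pi$,
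\begin{align*}
V(\pi)-V(\pi')&\le\E_n(f_{\pi,t_\pi}-f_{\pi',t_{\pi'}})+\tfrac p8\rho(\pi,\pi')+C_0\{\hat a(\pi)+\hat a(\pi')\}\\
&=\hV(\pi)-\hV(\pi')+\tfrac p8\rho(\pi,\pi')+2C_0\,\hat a(\pi).
\end{align*}
This is \eqref{eq:h1}, and \eqref{eq:c2} gives \eqref{eq:h2}. Apply Lemmas~\ref{lem:bal} and~\ref{lem:det} with $\alpha=0$, $\theta=\frac18$ and $\beta=\frac12$, and then use \eqref{eq:c1} again:
\[
V(\pi)-V^{(p)}(\tpi)\lesssim\hat a(\pi)+\ell\lesssim\min_{t\in\cT}\{\ell/t+G_\pi(t)\}.
\]
Since $G_\pi$ is nondecreasing, rounding $t\in[1/n,1]$ down to $\cT$ costs at most a factor $2$. For $t<1/n$ and for $t>1$ we have $\ell/t+G_\pi(t)\ge1$, so the bound is trivial. The final assertion of the theorem is the choice $t=p\kappa^*$, for which $G_{\pi^*}(t)=0$.\qed

\subsection{Proof of Theorem~\ref{thm:conf}}

(i) Put $\Phi(\pi,\pi')=\hV(\pi)+\hV(\pi')+p\rho_n(\pi,\pi')-2\hV(\pi_1)$. This function is symmetric, and $\Phi_j=\Phi(\pi_j,\pi_{j+1})=\max_\pi\Phi(\pi_j,\pi)$. Hence $0\le\Phi_1\le\Phi_2\le\cdots$. By the triangle inequality,
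\[
\Phi(\pi,\pi')\le\Phi(\pi_1,\pi)+\Phi(\pi_1,\pi')\le2\Phi_1.
\]
So the increments $\Phi_{j+1}-\Phi_j$, $j\le T$, sum to at most $\Phi_1$. Since $\pi_1$ maximizes $\hV$, the selected index satisfies
\[
\Phi_{j+1}-\Phi_j\le\frac{\Phi_1}{T}\le\frac{\Phi_j}{T}\le\frac pT\,\rho_n(\pi_j,\pi_{j+1}).
\]
Fix $\pi\in\Pi$ and let $r_n=\rho_n(\pi,\pi_j)+\rho_n(\pi,\pi_{j+1})$. Subtracting $2\Phi_j$ from both sides of $\Phi(\pi_j,\pi)+\Phi(\pi_{j+1},\pi)\le\Phi_j+\Phi_{j+1}$ gives
\[
2\hV(\pi)-\hV(\pi_j)-\hV(\pi_{j+1})+pr_n-2p\rho_n(\pi_j,\pi_{j+1})\le\Phi_{j+1}-\Phi_j\le\frac pT\,r_n .
\]
So the pair is $(1-1/T)$-balanced. The score is $3K$-regular by Appendix~\ref{app:dr}. Apply Proposition~\ref{prop:master} with $\beta=1-1/T$ and $\alpha=1-2/T$.

(ii) Let $D$ be a fair coin independent of $X$. Define two laws $P_\pm$ by
\[
Y(1)=\tfrac{1+p}2\pm\bar b\,(1-D),\qquad Y(0)=\tfrac{1-p}2\mp\bar b\,D .
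\]
All outcomes lie in $[0,1]$, and the observed data have the same law under $P_+$ and $P_-$. We have $\E[\Gamma\mid X]=p$ and $\tau_o=p\pm\bar b$, so $|b|\equiv\bar b$. Let $u=\bar b-p$. The pointwise regrets under $(P_-,P_+)$ are $(u,0)$ for treatment, $(0,p+\bar b)$ for control, and $(u/2-p,\,u/2)$ for abstention.

Give $P_-$ the prior weight $u/(2\bar b)\le\frac12$. Treatment and abstention then both have average regret $u^2/(2\bar b)$. Control has average regret at least $\bar b/2\ge u^2/(2\bar b)$. The output of the learner has the same law under $P_+$ and $P_-$, so its expected regret is at least $u^2/(2\bar b)$ under one of them.\qed

\end{document}
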